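\documentclass[10pt]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage{indentfirst}

\makeatletter
\renewcommand{\@biblabel}[1]{#1.}
\makeatother

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\sE}{\mathsf E}

\begin{document}

\begin{center}
{\Large\bf Fractional powers of the backward stochastic integral:\\[2pt] a matrix approach}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 0.3cm

{\bf Abstract.} We study fractional powers of the two-band matrices that discretize the derivative with respect to a function $g$, without assuming that $g$ is monotone. For continuous $g$, the matrix fractional integrals converge pointwise on continuous functions of bounded variation if and only if the sums of squared increments of $g$ converge, and we find the limit. Our main result concerns Brownian motion and, more generally, It\^o processes with bounded drift and with diffusion coefficient bounded above and away from zero. On uniform partitions the matrix powers converge almost surely to operators $J^\alpha$, $\alpha>0$, acting on a space of controlled adapted processes. These operators satisfy $J^\alpha J^\beta=J^{\alpha+\beta}$, and $J^1$ is the backward (right-endpoint) stochastic integral. For $0<\alpha<1$ and a coefficient $\sigma$ with bounded Lipschitz derivative, the equation $v=b+J^\alpha\sigma(v)$ has a unique global solution in this space. The matrix scheme converges to it with every order below $\alpha/2$, and this exponent cannot be increased. In contrast, the usual It\^o integral has no bounded non-anticipative root on the space of square-integrable adapted processes.

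\section{Introduction}

Fractional integration of one function with respect to another is a classical subject (see \cite{SKM,FF}). If $g$ is smooth and strictly increasing, the operator $Jf(t)=\int_0^tf\,dg$ has the powers
\begin{equation}\label{RL}
J^\alpha f(t)=\frac1{\Gamma(\alpha)}\int_0^t(g(t)-g(s))^{\alpha-1}f(s)\,dg(s),\qquad\alpha>0,
\end{equation}
and they obey the {\bf index law} $J^\alpha J^\beta=J^{\alpha+\beta}$. Monotonicity allows one to use $g$ as a new variable, which reduces \eqref{RL} to the Riemann--Liouville integral.

Kolokoltsov and Shishkina \cite{KS25} proposed to construct such operators by replacing $d/dg$ with a two-band matrix, raising the matrix to a fractional power, and refining the partition. They computed the powers explicitly and gave convergence estimates for strictly increasing $g\in C^2$. Matrix forms of discrete fractional operators go back to Podlubny \cite{Pod}. For increasing $g$ the entries of these powers are also the weights of the first-order generalized convolution quadrature \cite{LS,GL}. Powers of Riemann--Stieltjes integrals with respect to signed measures were studied by a semigroup method in \cite{KS24}. The first three directions proposed at the end of \cite{KS25} are nonmonotone measures with applications to probability, fractional differential equations, and numerical methods.

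The matrix itself needs neither monotonicity nor bounded variation of $g$. One may therefore take for $g$ a Brownian path $B$ and ask whether {\it stochastic integration has fractional powers}. The familiar stochastic convolutions $\Gamma(\alpha)^{-1}\int_0^t(t-s)^{\alpha-1}f(s)\,dB(s)$ do not answer this question: they require $\alpha>1/2$ and do not satisfy the index law. The closest work is that of Boguslavskaya and Shishkina \cite{BS1}, who proposed a parabolic cylinder function of $(B(t),t)$ as an It\^o integral of fractional order with integrand $1$. They showed in \cite[Proposition 2.1]{BS2} that this random variable is not square integrable at noninteger orders. We know of no earlier family of operators that interpolates iterated stochastic integration and satisfies the index law.

In this article we show that the matrices of \cite{KS25} produce such a family. Their inverses form Riemann sums at the right endpoint, so the relevant integral is the backward integral of adapted integrands \cite{RV}. We prove the following.
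\begin{itemize}
\item For every continuous $g$, convergence of the matrix fractional integrals on continuous functions of bounded variation is equivalent to convergence of the sums of squared increments of $g$. The limit is a Gaussian smoothing of \eqref{RL} (Theorem \ref{Tpath}).
\item For It\^o processes with bounded drift and bounded, uniformly nondegenerate diffusion, the backward integral has powers of all positive orders on a space $\cD$ of controlled processes. They are almost sure limits of matrix powers on uniform partitions and satisfy the index law. This is the main result (Theorem \ref{Tmain}).
\item For the same processes, nonlinear equations of any order $\alpha\in(0,1)$ have a unique global solution in $\cD$ if the coefficient has a bounded Lipschitz derivative. The optimal exponent of uniform convergence of the matrix scheme is $\alpha/2$ (Theorem \ref{Teq}).
\item The left-endpoint It\^o integral has no bounded non-anticipative root on square-integrable adapted processes (Theorem \ref{Tno}).
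\end{itemize}
The operators are complex, because the matrices have eigenvalues of both signs. For the same reason they generate no contraction semigroup, and the method of \cite{KS25} does not apply. Its place is taken by a resolvent estimate on the imaginary axis that is uniform in the size of the matrix (Theorem \ref{Tres}).

The second section explains the mechanism on a simple example. The third gives formulas for the matrix powers, and the fourth treats deterministic $g$. In the fifth section we define the stochastic operators. The sixth contains the resolvent estimate and the seventh the main result. The eighth section is devoted to equations, and the ninth to the It\^o integral.

\section{Illustrative example: iterated sums along an oscillating path}

Let $g:[0,T]\to\mathbb R$ be continuous, let $0=t_0<t_1<\dots<t_n=T$, and put $\delta_k=g(t_k)-g(t_{k-1})$. A vector $f=(f_1,\dots,f_n)$ is always extended by $f_0=0$, and $\Delta f_k=f_k-f_{k-1}$. When a matrix is applied to a function $f$, it acts on the vector $f_k=f(t_k)$, $k\ge1$. The convention $f_0=0$ is kept even if $f(0)\ne0$. Define
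\[
(\cA_nf)_k=\frac{\Delta f_k}{\delta_k},\qquad(\cJ_nf)_k=\sum_{j=1}^kf_j\delta_j .
\]
If no $\delta_k$ vanishes, $\cA_n=\cJ_n^{-1}$ is the two-band matrix of \cite{KS25}, with the nodes listed in the opposite order.

Put $x=\sum\delta_k$ and $\nu_n=\sum\delta_k^2$. Then $(\cJ_n^21)_n=(x^2+\nu_n)/2$, so the second power already depends on the squared increments. If the mesh tends to zero and $\nu_n\to\nu<\infty$, then for real $\lambda$
\[
\big((1-i\lambda\cJ_n)^{-1}1\big)_n=\prod_{k=1}^n\frac1{1-i\lambda\delta_k}\longrightarrow e^{i\lambda x-\lambda^2\nu/2}.
\]
Thus oscillation of $g$ makes the resolvent decay along the imaginary axis, and we can integrate along this axis to form fractional powers. Left-endpoint sums give instead $\prod(1+i\lambda\delta_k)\to e^{i\lambda x+\lambda^2\nu/2}$.

\section{Arbitrary power of two-band matrices with entries of both signs}

We use the branch of $x^\alpha$ with $-\pi/2<\arg x<3\pi/2$, so $x^\alpha=e^{i\pi\alpha}|x|^\alpha$ for $x<0$. If all $\delta_k\ne0$, the holomorphic functional calculus defines $\cJ_n^\alpha$ for $\alpha\in\mathbb R$, and $\cJ_n^\alpha\cJ_n^\beta=\cJ_n^{\alpha+\beta}$. We put $\cA_n^\alpha=\cJ_n^{-\alpha}$.

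For real $\lambda$ let $U_\lambda=(1-i\lambda\cJ_n)^{-1}$. The vector $u=U_\lambda f$ is determined by
\begin{equation}\label{rec}
u_k=\frac{u_{k-1}+\Delta f_k}{1-i\lambda\delta_k},\qquad u_0=0 .
\end{equation}
Balakrishnan's resolvent formula \cite{Bal}, applied to $-i\cJ_n$, gives for $0<\alpha<1$
\begin{equation}\label{Bal}
\cJ_n^\alpha=c_\alpha\int_0^\infty\lambda^{-\alpha}\cJ_nU_\lambda\,d\lambda,\qquad c_\alpha=e^{i\pi(\alpha-1)/2}\,\frac{\sin\pi\alpha}{\pi}.
\end{equation}
We shall often use $i\lambda\cJ_nU_\lambda=U_\lambda-1$ and
\begin{equation}\label{int}
\int_0^\infty\lambda^{-\alpha}\min(\theta,\lambda^{-1})\,d\lambda=\frac{\theta^\alpha}{\alpha(1-\alpha)},\qquad\theta>0 .
\end{equation}

Let $\xi_1,\xi_2,\dots$ be independent exponential variables with mean one, and let $Z$ be standard normal. Expectation over these auxiliary variables is denoted by $\sE$. The sum $S_{jk}=\sum_{l=j}^k\delta_l\xi_l$ has mean $g(t_k)-g(t_{j-1})$ and variance $\sum_{l=j}^k\delta_l^2$. Its law is log-concave. Every real log-concave variable $S\not\equiv0$ satisfies
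\begin{equation}\label{mom}
\sE|S|^\beta\le C_\beta(\sE S^2)^{\beta/2},\qquad\beta>-1
\end{equation}
(this is classical for $\beta\ge0$; see \cite{Gue} for $\beta<0$).

The coefficients in the next lemma are the complete homogeneous symmetric polynomials of fractional degree. Their expression as moments is equivalent to the B-spline formula of B\"ottcher, Garcia, Omar and O'Neill \cite[Theorem 1]{BGOO}. We include a direct proof.

\begin{lemma}\label{Lexp}
If all $\delta_k\ne0$ and $\alpha>-1$, then
\begin{equation}\label{exp}
(\cJ_n^\alpha f)_k=\frac1{\Gamma(1+\alpha)}\sum_{j=1}^k\sE\big[S_{jk}^\alpha\big]\,\Delta f_j .
\end{equation}
\end{lemma}

\begin{proof}
By linearity we may take for $f$ the indicator of $\{j,\dots,n\}$, with $j\le k$. Suppose first that the $\delta_l$ are distinct. Let $P_l$ be the spectral projection of $\cJ_n$ for the eigenvalue $\delta_l$, and put $w_l=(P_lf)_k$. By \eqref{rec},
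\[
\sum_l\frac{w_l}{1-i\lambda\delta_l}=(U_\lambda f)_k=\prod_{l=j}^k\frac1{1-i\lambda\delta_l}=\sE e^{i\lambda S_{jk}} .
\]
So the law of $S_{jk}$ is the linear combination of the laws of $\delta_l\xi_1$ with weights $w_l$. Hence
\[
\sE S_{jk}^\alpha=\Gamma(1+\alpha)\sum_l w_l\delta_l^\alpha=\Gamma(1+\alpha)(\cJ_n^\alpha f)_k .
\]
The general case follows by continuity, since \eqref{mom} gives uniform integrability.
\end{proof}

For $\alpha>0$ the right side of \eqref{exp} is continuous in $\delta\in\mathbb R^n$. We take it as the definition of $\cJ_n^\alpha$ when some increments vanish. The index law for positive orders and formula \eqref{Bal} remain valid by continuity.

\section{Convergence of matrix operator: nonmonotone functions}

Fix a sequence of partitions of $[0,T]$ with mesh tending to zero. We write $\cJ_n^\alpha f(t)$ for the component of $\cJ_n^\alpha f$ at the last node $t_k\le t$. Put
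\[
q_n(t)=\sum_{t_k\le t}\delta_k^2,\qquad H_\beta(x,\nu)=\frac{\sE(x+\sqrt\nu Z)^\beta}{\Gamma(1+\beta)} .
\]

\begin{theorem}\label{Tpath}
Let $g$ be continuous and let $\alpha>0$ be noninteger. The following conditions are equivalent, all limits being finite.
\begin{enumerate}
\item[(i)] $\cJ_n^\alpha1(t)$ converges for every $t\in(0,T]$.
\item[(ii)] $q_n(t)$ converges to a limit $q(t)$ for every $t\in[0,T]$.
\item[(iii)] $\cJ_n^\beta f(t)$ converges for all $\beta>0$, $t\in(0,T]$ and all continuous $f$ of bounded variation.
\end{enumerate}
Under these conditions
\begin{equation}\label{lim}
\lim_{n\to\infty}\cJ_n^\beta f(t)=f(0)H_\beta\big(g(t)-g(0),q(t)\big)+\int_0^tH_\beta\big(g(t)-g(s),q(t)-q(s)\big)\,df(s).
\end{equation}
\end{theorem}

\begin{proof}
Consider sums $S_n=S_{j_nk_n}$ with means $x_n\to x$ and variances $\nu_n$. Their coefficients satisfy $\sum|\delta_l|^3\le\nu_n\max|\delta_l|$, and $\max|\delta_l|\to0$. Lyapunov's central limit theorem (Chebyshev's inequality if $\nu_n\to0$) and \eqref{mom} give
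\begin{align}
&\sE S_n^\beta\to\Gamma(1+\beta)H_\beta(x,\nu)&&\text{if }\nu_n\to\nu<\infty,\label{clt}\\
&\nu_n^{-\beta/2}\,\sE S_n^\beta\to\tfrac12(1+e^{i\pi\beta})\,\sE|Z|^\beta&&\text{if }\nu_n\to\infty.\label{clt2}
\end{align}

Assume (ii). For $s\in[t_{j-1},t_j)$ put $j(s)=j$. By \eqref{exp},
\[
\Gamma(1+\beta)\,\cJ_n^\beta f(t)=f(0)\,\sE S_{1k}^\beta+\int_0^{t_k}\sE S_{j(s)k}^\beta\,df(s).
\]
The mean of $S_{j(s)k}$ tends to $g(t)-g(s)$, and its variance is $q_n(t)-q_n(s)$. The integrands are uniformly bounded by \eqref{mom}. Thus \eqref{clt} and dominated convergence prove (iii) and \eqref{lim}. Clearly (iii) implies (i).

Assume (i), fix $t$ and put $x=g(t)-g(0)$. Since $1+e^{i\pi\alpha}\ne0$, formula \eqref{clt2} shows that $q_n(t)$ is bounded. By \eqref{clt}, $H_\alpha(x,\nu)$ has the same value at all limit points $\nu$ of $q_n(t)$. Now
\[
\Gamma(1+\alpha)H_\alpha(x,\nu)=\sE(x+\sqrt\nu Z)_+^\alpha+e^{i\pi\alpha}\,\sE(x+\sqrt\nu Z)_-^\alpha .
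\]
As $e^{i\pi\alpha}$ is not real, this number determines both expectations. One of them equals $\sE(\sqrt\nu Z-|x|)_+^\alpha$, which is strictly increasing in $\nu\ge0$. So there is only one limit point.
\end{proof}

When $q$ is continuous, it is F\"ollmer's quadratic variation of $g$ \cite{Fol}. The Gaussian limit in \eqref{clt} corresponds to a case of the limit theorem for B-splines of Curry and Schoenberg \cite{CS}. If $g$ has bounded variation, then $q=0$ and the kernel in \eqref{lim} is $(g(t)-g(s))^\beta/\Gamma(1+\beta)$. For smooth strictly increasing $g$, integration by parts then returns \eqref{RL}.

For smooth nonmonotone $g$ the fractional derivatives also converge.

\begin{prop}
Let $g\in C^1[0,T]$, let $g'(s)\ne0$ whenever $g(s)=g(T)$, and let all increments $\delta_k$ be nonzero. If $f$ is Lipschitz, $f(0)=0$ and $0<\alpha<1$, then
\[
\cA_n^\alpha f(T)\to\frac1{\Gamma(1-\alpha)}\int_0^T(g(T)-g(s))^{-\alpha}\,df(s).
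\]
\end{prop}

\begin{proof}
The function $x(s)=g(T)-g(s)$ has finitely many zeros, all simple, so $|x|^{-\alpha}$ is integrable. Let $S$ be the sum $S_{j(s)k}$ with $t_k=T$. For large $n$ we have $(\sE S^2)^{1/2}\ge|x(s)|/2$ for all $s<T$. Indeed, near a zero of $x$ the function $g$ is monotone on each cell, so $|x(s)|\le|\sE S|+|\delta_{j(s)}|$. Away from the zeros we use the uniform convergence $\sE S\to x(s)$. Thus $\sE|S|^{-\alpha}\le C|x(s)|^{-\alpha}$ by \eqref{mom}.

The variance of $S$ tends to zero. If $x(s)\ne0$, then \eqref{mom} with $-1<\beta<-\alpha$ gives $\sE S^{-\alpha}\to x(s)^{-\alpha}$. The claim follows from \eqref{exp} by dominated convergence.
\end{proof}

Formula \eqref{lim} cannot be iterated, since its right side need not have bounded variation. To obtain the index law we need a space that the limit operators preserve.

\section{Balakrishnan's approach to the power of the stochastic integral}

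From now on $g=X$ is a real process on a filtered probability space $(\Omega,\cF,(\cF_t),\Prob)$ satisfying the usual conditions. We assume that
\begin{equation}\label{X}
X(t)=M(t)+\int_0^ta(s)\,ds,\qquad|a|\le\Lambda,\qquad\Lambda^{-1}dt\le dq\le\Lambda\,dt,
\end{equation}
where $M$ is a continuous martingale, $M(0)=0$, $q=\langle M\rangle$, $a$ is progressive, and $\Lambda$ is a constant.

We write $f_{st}=f(t)-f(s)$ and $\E_s=\E[\,\cdot\,|\cF_s]$. The norm of $L^p(\Omega)$ is $\|\cdot\|$, where $p\in[2,\infty)$ is arbitrary. Positive constants $C,c$ may depend on $p$, $T$, $\Lambda$, the dimension and the fixed exponents. On $[0,T]$ the Burkholder--Davis--Gundy inequality gives
\begin{equation}\label{BDG}
\Big\|\int_s^t\varphi\,dX\Big\|^2\le C\int_s^t\|\varphi(r)\|^2dr,\qquad\E_s|X_{st}|^p\le C(t-s)^{p/2}.
\end{equation}
If $t-s$ is small, then $\E_sX_{st}^2\ge c(t-s)$, and the Paley--Zygmund inequality gives
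\begin{equation}\label{PZ}
\Prob\big(|X_{st}|\ge c\sqrt{t-s}\,\big|\,\cF_s\big)\ge c .
\end{equation}

We use a moment version of Gubinelli's controlled paths \cite{Gub}, with a weight at the origin (compare \cite{FHL}). Let $0<\eta\le1/2$. An adapted process $f$ on $[0,\infty)$ with values in $\mathbb C^d$ belongs to $\cD^\eta$ if there is an adapted process $f'$ such that, for all $p$ and $T$, there is $C$ with
\begin{equation}\label{D}
\|f(0)\|\le C,\qquad\|f_{0t}\|+\sqrt t\,\|f'(t)\|\le Ct^\eta,\qquad\|R^f_{st}\|\le Cs^{-1/2}(t-s)^{1/2+\eta}
\end{equation}
for $0<s<t\le T$. Here $R^f_{st}=f_{st}-f'(s)X_{st}$. By \eqref{PZ} the process $f'$ is unique. It is the {\bf derivative of $f$ with respect to $X$}. Put $\cD=\bigcup_\eta\cD^\eta$. This space contains, for instance, $\varphi(t,X(t))$ for every $\varphi\in C^2$ with polynomially bounded derivatives.

For $f\in\cD^\eta$ we have
\begin{equation}\label{D2}
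\|f_{st}\|\le Ct^\eta\sqrt{(t-s)/t},\qquad\|f'_{st}\|\le Cs^{-1/2}(t-s)^\eta .
\end{equation}
The first bound follows by treating $s\ge t/2$ and $s<t/2$ separately. For small $t-s$ the second follows from \eqref{PZ} and the identity $f'_{st}X_{tr}=R^f_{sr}-R^f_{st}-R^f_{tr}$ with $r=2t-s$. For other $t-s$ it is immediate from \eqref{D}. We use the continuous versions of $f$ on $[0,\infty)$ and of $f'$ on $(0,\infty)$.

Let $N=N_{p,T}(f)$ be the least constant such that $\|f(t)\|\le N$ and $\|f_{st}\|\le N\sqrt{(t-s)/t}$ on $[0,T]$. Letting the increment tend to zero and using \eqref{PZ}, we get $\|f'(t)\|\le CNt^{-1/2}$.

The {\bf backward integral} of $f\in\cD$ is
\[
Jf(t)=\int_0^tf\,dX+\int_0^tf'\,dq,
\]
where the first term is an It\^o integral. Theorem \ref{Trate} below includes the fact that $Jf$ is the limit of the right-endpoint sums $\cJ_nf$. For $\lambda\ge0$ put
\begin{equation}\label{y}
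\cE=e^{i\lambda X-\lambda^2q/2},\qquad y_\lambda(t)=\cE(t)\int_0^t\cE^{-1}(f\,dX+f'dq),\qquad u_\lambda=f+i\lambda y_\lambda,
\end{equation}
and $u_\lambda'=f'+i\lambda u_\lambda$. It\^o's formula gives
\begin{equation}\label{dy}
d\cE^{-1}=-i\lambda\cE^{-1}dX,\qquad dy_\lambda=u_\lambda\,dX+u_\lambda'\,dq .
\end{equation}
Thus $u_\lambda$ and $y_\lambda$ are the continuous counterparts of $U_\lambda f$ and $\cJ_nU_\lambda f$.

\begin{lemma}\label{Lcont}
For $f\in\cD$, $\lambda\ge0$ and $0<s<t\le T$, the processes $u=u_\lambda$ and $y=y_\lambda$ satisfy
\begin{align}
&\|y(t)\|+\sqrt t\,\|u(t)\|\le CN\min(\sqrt t,\lambda^{-1}),\label{a}\\
&\|u_{st}\|\le CN\sqrt{(t-s)/t},\qquad\|u'(t)\|\le CNt^{-1/2},\label{b}\\
&\|y_{st}-u(s)X_{st}\|\le CN\sqrt{(t-s)/s}\,\min(\sqrt{t-s},\lambda^{-1}).\label{c}
\end{align}
\end{lemma}

\begin{proof}
The first formula in \eqref{dy} implies, for $0\le s<t$,
\begin{equation}\label{block}
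u(t)=\frac{\cE(t)}{\cE(s)}u(s)+f_{st}+i\lambda\frac{\cE(t)}{\cE(s)}\int_s^t\frac{\cE(s)}{\cE(r)}\big(f_{sr}\,dX(r)+f'(r)\,dq(r)\big).
\end{equation}
Let $\ell=\lambda^{-2}$. If $t-s\le\ell$, the quotients in \eqref{block} are bounded, and by \eqref{BDG} the last two terms have norm at most $CN\sqrt{(t-s)/t}$. Hence $\|u(t)\|\le CN$ for $t\le\ell$, and
\[
\|u(t)\|\le e^{-1/(2\Lambda)}\|u(t-\ell)\|+CN\sqrt{\ell/t},\qquad t>\ell .
\]
We iterate this inequality. The steps taken at times above $t/2$ contribute at most $CN\sqrt{\ell/t}$, and the others at most $CNe^{-ct/\ell}$. This proves the bound for $u$ in \eqref{a}, and hence the bound for $u'$. The two bounds for $y$ follow from \eqref{dy} and from $i\lambda y=u-f$.

If $t-s\le\ell$, then
\[
\big\|\big(\cE(t)/\cE(s)-1\big)u(s)\big\|\le C\lambda\sqrt{t-s}\,\|u(s)\|\le CN\sqrt{(t-s)/s},
\]
so \eqref{block} gives $\|u_{st}\|\le CN\sqrt{(t-s)/s}$. For $t-s>\ell$ the same bound follows from \eqref{a}. Together with $\|u_{st}\|\le CN$ it yields \eqref{b}.

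Finally, $y_{st}-u(s)X_{st}=\int_s^tu_{sr}\,dX(r)+\int_s^tu'\,dq$ has norm at most $CNs^{-1/2}(t-s)$. The other bound in \eqref{c} follows from $i\lambda y_{st}=u_{st}-f_{st}$ and \eqref{a}.
\end{proof}

For $0<\alpha<1$ we define the {\bf fractional integral with respect to $X$} by the Bochner integral
\begin{equation}\label{Ja}
J^\alpha f(t)=c_\alpha\int_0^\infty\lambda^{-\alpha}y_\lambda(t)\,d\lambda .
\end{equation}

\begin{prop}\label{Pmap}
If $f\in\cD$ and $0<\alpha<1$, then $J^\alpha f\in\cD^{\alpha/2}$, $J^\alpha f(0)=0$ and $(J^\alpha f)'=c_\alpha\int_0^\infty\lambda^{-\alpha}u_\lambda\,d\lambda$. The constants in \eqref{D} for $J^\alpha f$ are at most $CN_{p,T}(f)$. Moreover, $Jf\in\cD^{1/2}$ and $(Jf)'=f$.
\end{prop}

\begin{proof}
Integrate \eqref{a} and \eqref{c} against $\lambda^{-\alpha}d\lambda$ and use \eqref{int}. The last assertion is Lemma \ref{Lcont} with $\lambda=0$.
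\end{proof}

\section{Resolvent estimate for random two-band matrices}

In this and the next two sections the partition is uniform: $t_k=kh$, $h=T/n$. As is customary for implicit stochastic schemes \cite{MRT}, we truncate the increments in the estimates. In Theorems \ref{Tres} and \ref{Trate}, and in the proofs that use them, the matrices are built from
\[
\delta_k=\max\big(-h^{1/4},\min(h^{1/4},X_{t_{k-1}t_k})\big).
\]
By \eqref{BDG} and the Borel--Cantelli lemma, almost surely no increment is changed when $n$ is large. So statements about convergence almost surely or in probability hold for the original matrices.

The truncation error is at most $h^{-3/2}|X_{t_{k-1}t_k}|^7$. Writing $\E_{k-1}$ for $\E_{t_{k-1}}$, we obtain for small $h$
\begin{equation}\label{delta}
\|\delta_k-X_{t_{k-1}t_k}\|\le Ch^2,\qquad|\E_{k-1}\delta_k|\le Ch,\qquad\E_{k-1}|\delta_k|^p\le Ch^{p/2},
\end{equation}
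and \eqref{PZ} holds for $\delta_k$. For an adapted sequence $z_l$, Burkholder's inequality gives
\begin{equation}\label{Burk}
\Big\|\sum z_l\Big\|\le C\Big(\sum\|z_l\|^2\Big)^{1/2}+\sum\|\E_{l-1}z_l\| .
\end{equation}

Fix $\kappa\in(0,1/2]$. For $\rho\ge1$ put
\[
\Phi(t)=t^{2\kappa}e^{\rho t},\qquad\phi_{jk}=\big(\Phi(t_k)-\Phi(t_j)\big)^{1/2},\qquad\phi_k=\phi_{k-1,k}.
\]
On adapted random vectors with components in $L^p$ we introduce the norm
\[
[f]=\max_{0\le j<k\le n}\frac{\|f_k-f_j\|}{\phi_{jk}} .
\]
The same maximum restricted to $t_k-t_j\le\theta$ is denoted by $[f]_\theta$. Unless stated otherwise, constants are independent of $n$, $\lambda$ and $\rho$.

Since $\Phi(s)/\Phi(t)=(s/t)^{2\kappa}e^{-\rho(t-s)}$, we have
\begin{equation}\label{psi}
c\,\psi(t,\theta)\le\Phi(t)-\Phi((t-\theta)_+)\le\psi(t,\theta),\qquad\psi(t,\theta)=\Phi(t)\min\big(1,\theta(\rho+1/t)\big).
\end{equation}
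The function $\psi$ is nondecreasing and concave in $\theta$. In particular,
\begin{equation}\label{low}
\phi_{jk}^2\ge c\,\Phi(t_k)\frac{t_k-t_j}{t_k}\ge c\,h^{2\kappa}\,\frac{t_k-t_j}{t_k}.
\end{equation}

\begin{theorem}\label{Tres}
Assume \eqref{X}. There are $\rho_0$ and $C$ such that for $\rho\ge\rho_0$ and $h\le\rho^{-2}$
\begin{equation}\label{res}
[U_\lambda f]\le C[f]\quad(\lambda\ge0),\qquad[U_\lambda f]\le C[f]_{h+\lambda^{-2}}\quad(\lambda\ge1).
\end{equation}
For the same $\rho$ and $h$, and each $0<\alpha\le1$,
\begin{equation}\label{stab}
[\cJ_n^\alpha f]\le C\rho^{-\alpha/2}[f].
\end{equation}
\end{theorem}

\begin{proof}
We start with \eqref{stab} for $\alpha=1$. Let $[f]\le1$. Since $\Phi'\ge\rho\Phi$, we have $h\|f_{l-1}\|^2\le h\Phi(t_{l-1})\le\phi_l^2/\rho$. Put $z_l=f_l\delta_l=f_{l-1}\delta_l+\Delta f_l\delta_l$. By \eqref{delta}, the bound $|\delta_l|\le\rho^{-1/2}$ and the conditional Cauchy--Schwarz inequality,
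\[
\|z_l\|\le C\rho^{-1/2}\phi_l,\qquad\|\E_{l-1}z_l\|\le C\sqrt h\,\phi_l .
\]
So \eqref{Burk} gives $\|\sum_{l=j+1}^kz_l\|\le C(\rho^{-1/2}+\sqrt{t_k-t_j})\,\phi_{jk}$. This suffices when $t_k-t_j\le2/\rho$. A longer interval is cut, starting from $t_k$, into blocks of length between $1/\rho$ and $2/\rho$ and at most one shorter block. The sum of their contributions is at most
\[
C\rho^{-1/2}\sum_{r\ge0}e^{-r/2}\Phi(t_k)^{1/2}\le C\rho^{-1/2}\phi_{jk}.
\]
This proves the case $\alpha=1$. If $\rho_0$ is large, the Neumann series now gives \eqref{res} for $0\le\lambda<1$.

Let $\lambda\ge1$. Put $\mu=\min(1,\lambda^2h)$, $m=\lceil1/\mu\rceil$ and $\ell=mh$. Then $1\le m\mu\le2$ and $\ell\le h+\lambda^{-2}$. Assume only that $[f]_\ell\le1$. The variables $\zeta_l=i\lambda\delta_l/(1-i\lambda\delta_l)$ satisfy $|\zeta_l|\le\min(1,\lambda|\delta_l|)$ and $|\zeta_l-i\lambda\delta_l|\le\lambda^2\delta_l^2$. By \eqref{delta} and \eqref{PZ},
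\begin{equation}\label{zeta}
\E_{l-1}|\zeta_l|^p\le C\mu^{p/2},\qquad|\E_{l-1}\zeta_l|\le C\mu,\qquad\E_{l-1}|1+\zeta_l|^p\le\E_{l-1}\frac1{1+\lambda^2\delta_l^2}\le1-c\mu .
\end{equation}

Consider any adapted solution of the recursion in \eqref{rec} on a block $j<k\le j+m$, with initial value $u_j\in L^p$. Then
\[
u_k-u_j=f_k-f_j+\sum_{l=j+1}^k\zeta_l\Delta f_l+\sum_{l=j+1}^k\zeta_lu_{l-1}.
\]
We have $\|\zeta_l\Delta f_l\|\le\phi_l$ and $\|\E_{l-1}(\zeta_l\Delta f_l)\|\le C\sqrt\mu\,\phi_l$. So by \eqref{Burk} and $m\mu\le2$, the first sum has norm at most $C\phi_{jk}$. By \eqref{Burk} and \eqref{zeta}, the second has norm at most $C(\mu\sum\|u_{l-1}\|^2)^{1/2}$. The discrete Gronwall inequality yields
\begin{equation}\label{loc}
\|u_k-u_j\|^2\le C\phi_{jk}^2+C\,\frac{k-j}m\,\|u_j\|^2,\qquad j<k\le j+m .
\end{equation}

Now let $u=U_\lambda f$. The sequence $u_k-u_j\prod_{l=j+1}^k(1+\zeta_l)$ solves the same recursion and vanishes at $k=j$. We apply \eqref{loc} to it and use the last inequality in \eqref{zeta}. This gives a constant $\vartheta<1$ such that
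\[
\|u_k\|\le\vartheta\|u_{k-m}\|+C\phi_{k-m,k}\quad(k>m),\qquad\|u_k\|\le C\phi_{0k}\quad(k\le m).
\]
Therefore
\[
\|u_k\|\le C\sum_{r\ge0}\vartheta^r\psi\big(t_k,(r+1)\ell\big)^{1/2}\le C\psi(t_k,\ell)^{1/2}.
\]
Take $j<k$ and put $\theta=t_k-t_j$. The last bound and \eqref{psi} imply
\[
\|u_j\|^2+\|u_k\|^2\le C\big(\Phi(t_k)-\Phi((t_j-\ell)_+)\big)\le C\psi(t_k,\theta+\ell).
\]
If $\theta\ge\ell$, the right side is at most $C\psi(t_k,\theta)\le C\phi_{jk}^2$. If $\theta<\ell$, concavity gives
\[
(\theta/\ell)\|u_j\|^2\le C(\theta/\ell)\,\psi(t_k,2\ell)\le C\psi(t_k,\theta)\le C\phi_{jk}^2,
\]
and we use \eqref{loc}. In both cases $\|u_k-u_j\|\le C\phi_{jk}$, which proves \eqref{res}.

It follows that $[\cJ_nU_\lambda f]\le C\min(\rho^{-1/2},\lambda^{-1})[f]$. Now \eqref{Bal} and \eqref{int} give \eqref{stab} for $\alpha<1$.
\end{proof}

\section{Rate of convergence and the index law}

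\begin{theorem}\label{Trate}
Assume \eqref{X}. Let $f\in\cD^\eta$ and $0<\alpha\le1$, with $J^1=J$. For $\rho\ge\rho_0$ and $h\le\rho^{-2}$,
\begin{equation}\label{cons}
[\cJ_n^\alpha f-J^\alpha f]\le C_f\,h^{\min(\eta,\alpha/2)-\kappa}.
\end{equation}
\end{theorem}

\begin{proof}
In this proof constants may depend on $f$. Let $u=u_\lambda$ and $y=y_\lambda$ be the processes \eqref{y}, and let $\varepsilon=\cJ_nu-y$ be the error of the right-endpoint sums for $u$. Since $f=u-i\lambda y$, we have $\cJ_nf=\varepsilon+(1-i\lambda\cJ_n)y$. Thus
\begin{equation}\label{err}
\cJ_nU_\lambda f-y=U_\lambda\varepsilon .
\end{equation}

Let $0\le\lambda\le h^{-1/2}$ and put $\omega=h^\eta+\lambda\sqrt h$. By Lemma \ref{Lcont}, \eqref{D} and \eqref{D2}, for $0<r-s\le h$,
\[
\|R^u_{sr}\|\le Cs^{-1/2}\sqrt h\,\omega,\qquad\|u'_{sr}\|\le Cs^{-1/2}\omega,\qquad\|u'(s)\|\le Cs^{-1/2}.
\]
Take $s=t_{k-1}$ and $t=t_k$ with $k\ge2$. From \eqref{dy} and $X_{st}^2=2\int_s^tX_{sr}\,dX(r)+q_{st}$ we get
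\begin{multline*}
\Delta\varepsilon_k=u'(s)\int_s^tX_{sr}\,dM(r)+u'(s)\int_s^tX_{sr}\,a(r)\,dr\\
+R^u_{st}X_{st}-\int_s^tR^u_{sr}\,dX(r)-\int_s^tu'_{sr}\,dq(r)+u(t)(\delta_k-X_{st}).
\end{multline*}
The first term is a martingale difference of norm at most $Cht_k^{-1/2}$. By \eqref{BDG}, \eqref{delta} and H\"older's inequality, the other terms have norm at most $Cht_k^{-1/2}\omega$. Also $\|\varepsilon_1\|\le C\sqrt h$. By \eqref{low}, $ht_k^{-1/2}\le Ch^{1/2-\kappa}\phi_k$ for all $k\ge1$. Burkholder's and the Cauchy--Schwarz inequalities give
\[
\|\varepsilon_k-\varepsilon_j\|\le Ch^{-\kappa}\big(\sqrt h+\omega\sqrt{t_k-t_j}\big)\phi_{jk}.
\]
We insert this in \eqref{err} and apply \eqref{res}, using its second inequality when $\lambda\ge1$. The result is
\begin{equation}\label{small}
[\cJ_nU_\lambda f-y_\lambda]\le Ch^{-\kappa}\Big(\sqrt h+\frac{h^\eta}{1+\lambda}\Big),\qquad0\le\lambda\le h^{-1/2}.
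\end{equation}
For $\lambda=0$ this is \eqref{cons} with $\alpha=1$.

By \eqref{a}, \eqref{b} and \eqref{low}, $[f]+[u_\lambda]\le Ch^{-\kappa}$. Hence for every $\lambda>0$
\begin{equation}\label{large}
[\cJ_nU_\lambda f-y_\lambda]=\lambda^{-1}[U_\lambda f-u_\lambda]\le Ch^{-\kappa}\lambda^{-1}.
\end{equation}
For $\alpha<1$ we subtract \eqref{Ja} from \eqref{Bal}. We use \eqref{small} for $\lambda\le h^{-1/2}$ and \eqref{large} for larger $\lambda$. The integral is at most $Ch^{-\kappa}(h^{\alpha/2}+h^\eta)$.
\end{proof}

We can now transfer the exact algebra of the matrices to the limit.

\begin{theorem}\label{Tmain}
Let $X$ satisfy \eqref{X}, and let the matrices be built from its increments on the uniform partitions of an arbitrary interval $[0,T]$. The operators \eqref{Ja} extend to a family of linear operators $J^\alpha:\cD\to\cD$, $\alpha>0$, independent of $T$, with the following properties.
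\begin{enumerate}
\item $J^\alpha J^\beta=J^{\alpha+\beta}$ for all $\alpha,\beta>0$, and $J^1$ is the backward integral $J$.
\item For $f\in\cD$ and $\alpha>0$, almost surely
\[
\max_{1\le k\le n}\big|(\cJ_n^\alpha f)_k-J^\alpha f(t_k)\big|\to0 .
\]
If $f\in\cD^\eta$ and $\alpha\le1$, this error is $O(h^\gamma)$ for every $\gamma<\min(\eta,\alpha/2)$.
\item $J^\alpha1(t)=H_\alpha(X(t),q(t))$.
\item For $0<\alpha<1$ the fractional derivative $D^\alpha f=(J^{1-\alpha}f)'$ satisfies $D^\alpha J^\alpha f=f$ for all $f\in\cD$. If $X$ is a Brownian motion, then $\cA_n^\alpha f(T)\to D^\alpha f(T)$ in probability for all $f\in\cD$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f\in\cD$ and $\alpha_1,\dots,\alpha_m\in(0,1]$. Take $\kappa$ small and $\rho=\rho_0$. By Proposition \ref{Pmap}, \eqref{stab}, \eqref{cons} and induction on $m$,
\begin{equation}\label{prod}
\big[\cJ_n^{\alpha_1+\dots+\alpha_m}f-J^{\alpha_1}\cdots J^{\alpha_m}f\big]\le C_fh^{\gamma_0},
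\end{equation}
where $\gamma_0>0$ does not depend on $p$. The matrix depends only on the sum of the orders. Since $T$ is arbitrary, the same is true of the process $J^{\alpha_1}\cdots J^{\alpha_m}f$. This defines $J^\alpha$ for all $\alpha>0$ and proves statement 1.

Every adapted vector $e$ satisfies
\begin{equation}\label{max}
\big\|\max_k|e_k|\big\|\le n^{1/p}\Phi(T)^{1/2}[e].
\end{equation}
We apply this to \eqref{prod} and \eqref{cons} with $p$ large and $\kappa$ small. Markov's inequality and the Borel--Cantelli lemma give statement 2.

Along a subsequence, $\sum_k\delta_k^2\to q(T)$ almost surely. So \eqref{exp}, \eqref{clt} and statement 2 give statement 3 at the arbitrary time $T$.

By statement 1, $D^\alpha J^\alpha f=(Jf)'=f$. Let $X$ be a Brownian motion. Then all $\delta_k$ are almost surely nonzero, and
\[
\delta_n(\cA_n^\alpha f)_n=(\cJ_n^{1-\alpha}f)_n-(\cJ_n^{1-\alpha}f)_{n-1}.
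\]
Since $\phi_n=O(\sqrt h)$, estimate \eqref{cons} shows that the right side equals $(J^{1-\alpha}f)_{T-h,T}+o(\sqrt h)$ in $L^2$. By \eqref{D}, \eqref{D2} and \eqref{delta}, this is $\delta_nD^\alpha f(T)+o(\sqrt h)$. It remains to divide by $\delta_n$ and note that the variables $\sqrt h/|\delta_n|$ are bounded in probability.
\end{proof}

\begin{remark}
For $0<\alpha<1$ the real function $\operatorname{sgn}(x)|x|^\alpha$ is a linear combination of $x^\alpha$ and its complex conjugate. Proposition \ref{Pmap}, \eqref{stab} and \eqref{cons} therefore hold for the corresponding real operators. With $\alpha=1/3$, the proof above gives a cube root of the backward integral that maps real processes to real processes.
\end{remark}

\section{Fractional differential equations with respect to an It\^o process}

Let $b\in\mathbb C^d$. Let $\sigma:\mathbb C^d\to\mathbb C^d$ be differentiable in the real sense, with derivative $\nabla\sigma$ that is bounded by $L$ and is $L$-Lipschitz. We consider the equation $D^\alpha(v-b)=\sigma(v)$. As usual for stochastic equations, we understand it in the integral form
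\begin{equation}\label{eq}
v=b+J^\alpha\sigma(v).
\end{equation}
If $v\in\cD^\eta$, then $\sigma(v)\in\cD^\eta$ with derivative $\nabla\sigma(v)v'$. This follows from \eqref{D2} and the inequality $|R^{\sigma(v)}_{st}|\le L|R^v_{st}|+L|v_{st}|^2$. The matrix version of \eqref{eq} is
\begin{equation}\label{scheme}
v^n=b+\cJ_n^\alpha\sigma(v^n).
\end{equation}
When all increments are nonzero, it is the same as $\cA_n^\alpha(v^n-b)=\sigma(v^n)$.

\begin{lemma}\label{Lloc}
Let $v\in\cD^\eta$ and $K\ge1$. There are an event $\Omega_K$ and an adapted process $\bar v$, equal to $v$ on $\Omega_K\times[0,T]$, with the following properties.
\begin{enumerate}
\item[(i)] For each $r$, $\Prob(\Omega_K^c)\le C_rK^{-r}$, where $C_r$ depends on $v$ only through the constants in \eqref{D}.
\item[(ii)] The map $G(w)_k=\sigma(\bar v(t_k)+w_k)-\sigma(\bar v(t_k))$ satisfies $[G(w)]\le CK[w]$, with $C$ independent of $v$, $K$, $n$ and $\rho$.
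\end{enumerate}
\end{lemma}

\begin{proof}
Put $A(t)=v_{0t}-\int_0^tv'\,dX$. Then $A_{st}=R^v_{st}-\int_s^tv'_{sr}\,dX(r)$. By \eqref{D} and \eqref{D2},
\[
\|A(t)\|\le Ct^\eta,\qquad\|A_{st}\|\le Cs^{-1/2}(t-s)^{1/2+\eta}.
\]
It follows that $\sqrt t\,A(t)$ is H\"older continuous of order $1/2+\eta$ on $[0,T]$ in every $L^p$. Likewise $\sqrt t\,v'(t)$, extended by zero at $t=0$, is H\"older continuous of order $\eta$. By Kolmogorov's theorem the adapted process
\[
Q(t)=\sup_{r\le t}\sqrt r\,|v'(r)|+\sup_{s<r\le t}\frac{|\sqrt r\,A(r)-\sqrt s\,A(s)|}{\sqrt{r-s}}
\]
is continuous, starts at zero, and $Q(T)$ has all moments. Put
\[
\Omega_K=\{Q(T)<K\},\qquad\tau=\inf\{t:Q(t)\ge K\}\wedge T,\qquad\bar v(t)=v(t\wedge\tau).
\]
Then (i) follows from Markov's inequality.

For $0<s<t\le\tau$ we have $|v'(t)|\le Kt^{-1/2}$, $|A(t)|\le K$ and $|A_{st}|\le2K\sqrt{(t-s)/s}$. The conditional form of \eqref{BDG} gives
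\[
\big(\E_s|\bar v_{st}|^p\big)^{1/p}\le CK\sqrt{(t-s)/s}.
\]
The assumptions on $\sigma$ imply
\[
|G(w)_k-G(w)_j|\le L|w_k-w_j|+L|w_j|\min(2,|\bar v_{t_jt_k}|).
\]
The last term vanishes for $j=0$. For $j\ge1$, conditioning on $\cF_{t_j}$ bounds its norm by
\[
CK[w]\,\Phi(t_j)^{1/2}\sqrt{(t_k-t_j)/t_k}.
\]
By \eqref{low} this is at most $CK[w]\phi_{jk}$.
\end{proof}

\begin{theorem}\label{Teq}
Let $X$ satisfy \eqref{X}, let $0<\alpha<1$, and let $\sigma$ have a bounded Lipschitz derivative. Then \eqref{eq} has a unique solution $v\in\cD$ on $[0,\infty)$, and $v\in\cD^{\alpha/2}$. For each $T$, almost surely, the system \eqref{scheme} on the uniform partition has a unique solution for all large $n$, and
\begin{equation}\label{rate}
\max_{1\le k\le n}|v^n_k-v(t_k)|=O(h^\gamma)\qquad\text{for every }\gamma<\alpha/2 .
\end{equation}
In general \eqref{rate} fails for $\gamma>\alpha/2$.
\end{theorem}

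\begin{proof}
Fix $0<\kappa<\alpha/2$. Define $v^{(0)}=b$ and $v^{(m+1)}=b+J^\alpha\sigma(v^{(m)})$. All iterates belong to $\cD^{\alpha/2}$.

{\bf Step 1. Bounds for the iterates.} Put
\[
[f]_*=\sup_{0\le s<t\le T}\|f_{st}\|\,(\Phi(t)-\Phi(s))^{-1/2}.
\]
If $f\in\cD^{\alpha/2}$ and $f(0)=0$, then $[f]\le[f]_*$ on every partition. Letting $n\to\infty$ in \eqref{stab} and \eqref{cons}, we obtain $[J^\alpha f]_*\le C\rho^{-\alpha/2}[f]_*$. By \eqref{D2} and \eqref{psi}, $[J^\alpha\sigma(b)]_*\le C$ uniformly in $\rho$. Taking $f=\sigma(v^{(m)})-\sigma(b)$ and a large fixed $\rho$, we find
\[
[v^{(m+1)}]_*\le C+\tfrac12[v^{(m)}]_* .
\]
Thus $N_{p,T}(\sigma(v^{(m)}))$ is bounded in $m$ for all $p$ and $T$. By Proposition \ref{Pmap}, the iterates satisfy \eqref{D} with $\eta=\alpha/2$ and with constants independent of $m$.

{\bf Step 2. Existence.} Put $w^{(j)}=v^{(j+1)}-v^{(j)}$ and fix $m\ge1$. Take $K=m^{\alpha/4}$ and $\rho=C_1\sqrt m$. Let $G_j$ be the map of Lemma \ref{Lloc} for $v^{(j)}$, and let $\Omega'$ be the intersection of the corresponding events over $j<m$. If the constant $C_1$ is large, then $[\cJ_n^\alpha G_j(w)]\le[w]/2$ for all large $n$. On the partition,
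\[
w^{(j+1)}=\cJ_n^\alpha\big(\sigma(v^{(j)}+w^{(j)})-\sigma(v^{(j)})\big)+e^{(j)},
\]
where $[e^{(j)}]\to0$ as $n\to\infty$, by \eqref{cons}. Define
\[
\bar w^{(0)}=w^{(0)},\qquad\bar w^{(j+1)}=\cJ_n^\alpha G_j(\bar w^{(j)})+e^{(j)}.
\]
Then $\bar w^{(m)}=w^{(m)}$ on $\Omega'$, and $\limsup_n[\bar w^{(m)}]\le C2^{-m}$. Consequently
\[
\sup_{t\le T}\|1_{\Omega'}w^{(m)}(t)\|\le C2^{-m}e^{C_1T\sqrt m/2}.
\]
The complement of $\Omega'$ has probability at most $C_rm^{1-r\alpha/4}$ for every $r$. By H\"older's inequality and Step 1, $\sup_{t\le T}\|w^{(m)}(t)\|\le Cm^{-2}$. So $v^{(m)}(t)$ converges to a limit $v(t)$ in every $L^p$, locally uniformly in $t$.

The derivatives converge too. Indeed, for $z=v^{(m)}-v^{(m')}$, $0<s<T$ and small $\theta>0$, formulas \eqref{PZ} and \eqref{D} give
\[
\|z'(s)\|\le C\theta^{-1/2}\sup_{t\le T}\|z(t)\|+Cs^{-1/2}\theta^{\alpha/2}.
\]
Hence $v\in\cD^{\alpha/2}$. Dominated convergence in \eqref{y}, and then in \eqref{Ja} using \eqref{a}, shows that $J^\alpha\sigma(v^{(m)})(t)\to J^\alpha\sigma(v)(t)$. Thus $v$ solves \eqref{eq}.

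{\bf Step 3. Convergence and uniqueness.} The matrix $\cJ_n^\alpha$ is triangular with diagonal entries $\delta_k^\alpha$. If $Lh^{\alpha/4}\le1/2$, the system \eqref{scheme} is solved uniquely, one component at a time, by the contraction principle.

Let $v\in\cD$ be any solution of \eqref{eq}. By Proposition \ref{Pmap}, $v\in\cD^{\alpha/2}$. The error $w=v^n-v$ satisfies
\[
w=\cJ_n^\alpha\big(\sigma(v+w)-\sigma(v)\big)+e,\qquad e=\cJ_n^\alpha\sigma(v)-J^\alpha\sigma(v).
\]
Fix $K$, and take $\Omega_K$ and $G$ from Lemma \ref{Lloc}. The equation $\bar w=\cJ_n^\alpha G(\bar w)+e$ is uniquely solvable in the same way, so $\bar w=w$ on $\Omega_K$. The vector $\bar w$ is adapted. It has all moments, because the entries of the truncated matrix are bounded. For $\rho$ large, depending on $K$ and $p$, and for large $n$, we get $[\bar w]\le\frac12[\bar w]+[e]$. By \eqref{cons}, $[\bar w]\le Ch^{\alpha/2-\kappa}$.

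As $p$ and $\kappa$ are arbitrary, \eqref{max} and the Borel--Cantelli lemma prove \eqref{rate} almost surely on $\Omega_K$. Now let $K\to\infty$. Every solution is a limit of the same vectors $v^n$, so the solution is unique.

{\bf Step 4. Sharpness.} Let $X$ be a Brownian motion, $d=1$ and $\sigma\equiv1$. The error at the first node is $X(h)^\alpha-H_\alpha(X(h),h)$. It has the law of $h^{\alpha/2}\big(X(1)^\alpha-H_\alpha(X(1),1)\big)$. The second factor is nonzero when $X(1)>0$, since $\operatorname{Im}H_\alpha(x,1)>0$ for all $x$. So the error is not $o(h^{\alpha/2})$, even in probability.
\end{proof}

\begin{example}
Let $d=1$, $b=1$ and $\sigma(v)=zv$ with $z\in\mathbb C$. By the index law, the iterates in the proof are the partial sums of $\sum_mz^mJ^{m\alpha}1$. Statement 3 of Theorem \ref{Tmain} gives
\[
v(t)=\sum_{m=0}^\infty z^mH_{m\alpha}(X(t),q(t))=\sE\,E_\alpha\Big(z\big(X(t)+\sqrt{q(t)}\,Z\big)^\alpha\Big),
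\]
where $E_\alpha$ is the Mittag-Leffler function. The sum and the expectation can be interchanged because $E_\alpha(r^\alpha)\le Ce^r$ for $r\ge0$. At $\alpha=1$ this expression becomes the backward stochastic exponential $\exp(zX+z^2q/2)$.
\end{example}

\section{Absence of roots of the It\^o integral}

Let $B$ be an $(\cF_t)$-Brownian motion. Let $\mathbb L$ be the Hilbert space of complex progressive processes with $\E\int_0^T|f|^2dt<\infty$. The It\^o integral $If(t)=\int_0^tf\,dB$ is a bounded operator on $\mathbb L$.

We call a linear operator $\cR$ on $\mathbb L$ {\bf non-anticipative} if it has the following property. Whenever $f$ vanishes on $[0,s]$, the process $\cR f$ vanishes on $[0,s]$, and $\cR(\chi f)=\chi\cR f$ for all bounded $\cF_s$-measurable $\chi$. The operator $I$ has this property. By \eqref{y} and \eqref{Ja}, so do the operators $J^\alpha$ on their domain $\cD$.

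\begin{theorem}\label{Tno}
For no integer $m\ge2$ is there a bounded non-anticipative operator $\cR$ on $\mathbb L$ with $\cR^m=I$.
\end{theorem}

\begin{proof}
Suppose that $\cR$ exists. Then it commutes with $I$. Let $\mathbb M$ be the closure of $I\mathbb L$, so that $\cR\mathbb M\subset\mathbb M$. By It\^o's isometry, $\mathbb M$ consists of the integrals $If$ with $\E\int_0^T(T-t)|f|^2dt<\infty$. These are continuous martingales on $[0,T)$ starting at zero.

Fix $s\in(0,T)$ and write $1_s$ for the indicator of $(s,T]$. Let $\mathbb M_s$ consist of the processes $\beta1_s+Y$, where $\beta\in L^2(\cF_s)$ and $Y\in\mathbb M$ vanishes on $[0,s]$. This is an orthogonal sum of closed subspaces, so $\mathbb M_s$ is closed.

For $0<\theta<s$ put $\chi_\theta=\operatorname{sgn}(B(s)-B(s-\theta))$ and $Y_\theta(t)=\E_t\chi_\theta$. Then $Y_\theta\in I\mathbb L$ and $\|Y_\theta-\chi_\theta1_s\|_{\mathbb L}\le\sqrt\theta$. We apply $\cR$ and multiply by $\chi_\theta1_s$. Since $\chi_\theta^2=1$, this gives
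\[
\|\chi_\theta1_s\,\cR Y_\theta-\cR1_s\|_{\mathbb L}\le\|\cR\|\sqrt\theta .
\]
Here $\cR Y_\theta\in\mathbb M$, so $\chi_\theta1_s\cR Y_\theta\in\mathbb M_s$. Letting $\theta\to0$, we obtain $\cR1_s=\beta1_s+Y\in\mathbb M_s$.

For bounded $\cF_s$-measurable $\chi$ we have $\cR(\chi1_s)=\chi\beta1_s+\chi Y$. The two terms are orthogonal, so $|\beta|\le\|\cR\|$ almost surely. By iteration, $\cR^m1_s-\beta^m1_s\in\mathbb M$. But $\cR^m1_s=I1_s\in\mathbb M$. Thus $\beta^m1_s$ has a continuous version, which forces $\beta=0$.

We have shown that $\cR(\chi1_s)\in\mathbb M$. Such processes $\chi1_s$ span a dense subspace, so $\cR\mathbb L\subset\mathbb M$. Hence
\[
\cR^2\mathbb L\subset\cR\,\overline{I\mathbb L}\subset\overline{I\cR\mathbb L}\subset\overline{I\mathbb M}.
\]
In particular $B=I1=\cR^m1$ belongs to $\overline{I\mathbb M}$. On the other hand, for $Y\in\mathbb M$ we have $\E[B(t)\,IY(t)]=\int_0^t\E Y(r)\,dr=0$. So $B$ is orthogonal to $I\mathbb M$, a contradiction.
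\end{proof}

\section{Conclusion}

The matrix approach extends well beyond monotone functions. For a continuous function, its convergence on continuous integrands of bounded variation is decided by the sums of squared increments, and their limit enters the kernel through a Gaussian smoothing. For It\^o processes satisfying \eqref{X}, the same quadratic variation damps the resolvent. This gives fractional powers of the backward stochastic integral, the index law, global solutions of nonlinear equations of every order in $(0,1)$, and a convergent scheme with a sharp exponent.

The index law and the results on equations were proved only under \eqref{X}, and the rates only on uniform partitions. Degenerate diffusion coefficients, integrators with jumps, and several driving processes remain open.

\end{document}
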